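# Sharp Bounds for the Loss of Optimality in Multiobjective Domain Decomposition for the Control of Poisson's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The unconstrained, $L^2$-regularized tracking problem for Poisson's equation is considered on a Lipschitz domain partitioned into Lipschitz subdomains. Each subdomain minimizes its own part of the cost for given interface data, and the data are chosen so that the states fit together. We study the worst ratio, over all targets, of the resulting cost to the optimal cost. For the two-subdomain Neumann problems of Gunzburger and Lee, the lower limit of this ratio as the control cost tends to zero is at least $2$, and the ratio is unbounded over partitions. For arbitrary uniquely solvable linear transmission conditions, the lower limit is at least $4-2\sqrt2$ on every partition, and no bound below $2$ holds for all partitions and control costs. A pointwise Robin condition attains both constants: its ratio never exceeds $2$, and it tends to $4-2\sqrt2$ on a bisected square. A sharp lower bound is then deduced for the error of weighted sum methods with an arbitrary quadratic mismatch functional.

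**Keywords**—Optimal control, Nonoverlapping domain decomposition, Multiobjective optimization, Transmission conditions, Lower bounds.

## 1. INTRODUCTION

We determine limits on two natural improvements of the domain decomposition method of Gunzburger and Lee [1]. That method replaces an optimal control problem by a multiobjective problem built from:

- subdomain equations, each with its own distributed control;
- interface data, which enter through a transmission condition;
- the given cost, which is a sum over the subdomains; and
- a functional that measures the mismatch between the subdomain states.

In [1], the mismatch is added to the cost with a weight $1/\sigma$. Convergence is proved as $\sigma$ and a regularization parameter tend to zero, but the step size guaranteed for the gradient method then tends to zero as well. (For related optimization based decompositions, see [2–4].)

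The first improvement would be to remove the weight by treating the two objectives in turn. One minimizes the cost for fixed interface data, which is Problem 2 of [1], and then adjusts the data until the mismatch vanishes. We call the result an *equilibrium*. It is asserted in [1, Section 2.1] that the exact flux makes Problem 2 reproduce the optimal solution. That assertion, on which the theorems of [1] do not depend, is false in general.

Let $\rho$ be the worst ratio, over all targets, of the equilibrium cost to the optimal cost, and let $\gamma$ be the weight of the control in the cost. For Lipschitz partitions, and linear transmission conditions that determine a unique equilibrium, we prove the following.

- For the Neumann condition of [1] on any two subdomains, $\liminf_{\gamma\to0}\rho\ge2$. For fixed $\gamma$, its ratio is unbounded over the two-subdomain partitions of a square.
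- On every partition, and for every choice of conditions, local or not, $\liminf_{\gamma\to0}\rho\ge4-2\sqrt2$. No choice gives a bound below $2$ for all partitions and all $\gamma$, even with two subdomains.
- An explicit pointwise Robin condition gives $\rho\le2$ for every $\gamma$, in every dimension, whatever the number and shapes of the subdomains. On the test geometry of [1], it gives $\rho\to4-2\sqrt2$.

For two subdomains, we also find the smallest possible $\rho$ exactly.

The second improvement, suggested in the introduction of [1], is to keep the weighted sum and use a better mismatch functional. We show that the same number $\rho$ gives the best possible relation between the error and the stiffness that a quadratic mismatch functional adds to the problem.

Methods that also transmit adjoint data recover the exact optimum; see [5–9], and [10] for Robin parameters optimized for speed. They change the subdomain objectives by linear interface terms, and our lower bounds do not apply to them. That coordination without such terms can be suboptimal is known in hierarchical and distributed control [11,12]. The ratio $\rho$ is a price of anarchy in the sense of [13]; see [14] for differential games and [15] for the design of local rules that minimize it. We know of no earlier bounds for it over transmission conditions. The facts about pairs of subspaces that we use are classical and are credited where they occur.

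As in [1], we treat Poisson's equation without control constraints. Our results concern the accuracy of the decomposed problems, not the work needed to solve them.

Section 2 contains the lower bounds for equilibria and the Robin condition that attains them. Weighted sums are treated in Section 3. In Section 4, we give explicit examples on the unit square.

## 2. OPTIMIZATION WITH FIXED INTERFACE DATA

### 2.1. The Model Problems

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Let $L$ be the operator $-\Delta$ with Dirichlet conditions on $\Gamma$, and let $\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues. For $\gamma>0$, give the real space $\mathcal H=L^2(\Omega)\times L^2(\Omega)$ the Hilbert norm
$$\|(u,f)\|_\gamma^2=\|u\|^2+\gamma\|f\|^2 .$$
The pairs that satisfy the state equation form the closed subspace $G=\{(u,Lu):u\in D(L)\}$. Given a target $U\in L^2(\Omega)$, put $y=(U,0)$ and
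$$\mathcal J(z)=\tfrac12\|u-U\|^2+\tfrac\gamma2\|f\|^2=\tfrac12\|z-y\|_\gamma^2,\qquad z=(u,f).$$

**PROBLEM 1.** Minimize $\mathcal J$ over $G$.

The solution is $z^*=(u^*,f^*)=Py$, where $P$ is the orthogonal projection onto $G$. We write $r=y-z^*$, so that $2\mathcal J(z^*)=\|r\|_\gamma^2$. This is positive when $U\neq0$.

A *partition* consists of $N\ge2$ disjoint Lipschitz domains $\Omega_j\subset\Omega$ whose closures cover $\overline\Omega$. Put $\Sigma_j=\partial\Omega_j\cap\Omega$ and
$$X_j=\{v\in H^1(\Omega_j):v=0\text{ on }\partial\Omega_j\cap\Gamma\},$$
$$S_j=\{(u_j,f_j)\in X_j\times L^2(\Omega_j):-\Delta u_j=f_j\}.$$
Functions on $\Omega_j$ are extended by zero. We denote by $\mathcal J_j$ the part of $\mathcal J$ integrated over $\Omega_j$.

A *transmission condition* on $\Omega_j$ is a linear map $\tau_j$, with values in any vector space, defined on a subspace of $S_j$ that contains the restrictions of the elements of $G$. It may be nonlocal, involve $f_j$, and depend on $\gamma$ and on the whole partition. It may not depend on $U$.

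**PROBLEM 2.** Given data $g_j$, minimize $\mathcal J_j(z_j)$ subject to $\tau_jz_j=g_j$, for each $j$.

**PROBLEM 3.** Find data for which the solutions of Problem 2 form an element $z$ of $G$.

Such a $z$ is an *equilibrium*. In [1], $N=2$, $\tau_jz_j=\partial u_j/\partial n_j$ on the interface, and $g_1=-g_2=g$. Problem 3 then asks for a flux $g$ that makes the mismatch $\int_{\Sigma_1}(u_1-u_2)^2$ vanish. Fluxes are understood in the weak sense.

We call the transmission conditions *admissible* if every $U$ has exactly one equilibrium $z$. In that case we define
$$\rho=\sup_{U\ne0}\frac{\mathcal J(z)}{\mathcal J(z^*)}.$$

### 2.2. The Existence and the Cost of an Equilibrium

Let $F$ be the closure in $\mathcal H$ of $F^0=\bigoplus_j\ker\tau_j$, and let $Q$ be the orthogonal projection onto $F$. A pair that satisfies the constraints of Problem 2 solves it exactly when $z-y\perp F$. Hence $z$ is an equilibrium if and only if
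$$z\in G,\qquad y-z\in F^\perp. \tag{1}$$

We use the following facts about closed subspaces $G,F$ of a Hilbert space and their orthogonal projections; see [16, Section I.6.8] and [17]. One always has
$$\|P-Q\|=\max\{\|(I-Q)P\|,\ \|(I-P)Q\|\}. \tag{2}$$
The space is the direct sum of $G$ and $F^\perp$ if and only if $\|P-Q\|<1$, and then the two norms on the right of (2) are equal. Throughout, we put $d=\|P-Q\|$.

System (1) is a Petrov–Galerkin problem, and formula (3) below is a form of the known sharp quasi-optimality constant for such problems; compare [18].

**THEOREM 1.** *Transmission conditions are admissible if and only if $d<1$. In that case,*
$$\rho=\frac1{1-d^2}. \tag{3}$$
*Moreover, a solution $z^g$ of Problem 2 with arbitrary data satisfies $\|z^g-z^*\|_\gamma\ge\|Qr\|_\gamma$, and*
$$\sup_{U\ne0}\frac{\|Qr\|_\gamma}{\|r\|_\gamma}=d. \tag{4}$$

**PROOF.** Since $(v,h)=(v-L^{-1}h,0)+(L^{-1}h,h)$, every element of $\mathcal H$ differs from some $y=(U,0)$ by an element of $G$. By (1), admissibility therefore means that $\mathcal H$ is the direct sum of $G$ and $F^\perp$, that is, $d<1$.

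For the same reason, as $U$ varies, $y-z$ runs through all of $F^\perp$ and $r$ through all of $G^\perp$. Since $r=(I-P)(y-z)$,
$$\frac1\rho=\inf_{0\ne x\in F^\perp}\frac{\|(I-P)x\|_\gamma^2}{\|x\|_\gamma^2}=1-\|P(I-Q)\|^2=1-d^2 .$$
The supremum in (4) is $\|Q(I-P)\|=d$. Finally, $Qz^g=Qy$, so that $Q(z^g-z^*)=Qr$. ∎

### 2.3. The Optimality System

Let $X=\bigoplus_jX_j$. For functions $\beta_j\ge0$ on $\Sigma_j$, set
$$a(u,v)=\sum_j\int_{\Omega_j}\nabla u\cdot\nabla\bar v,\qquad b(u,v)=\sum_j\int_{\Sigma_j}\beta_ju_j\bar v_j .$$
We write $a(v)$ for $a(v,v)$, and similarly for other forms. Function spaces are complexified whenever resolvents are applied.

Suppose that $b$ is bounded on $X$, and let $A_\beta$ be the self-adjoint operator defined by the form $a+b$ on $X$. For the Robin conditions $\tau_jz_j=\partial u_j/\partial n_j+\beta_ju_j$, the space $F$ is the graph of $A_\beta$. The Neumann condition of [1] corresponds to $A_0$. System (1) becomes
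$$Lu=f,\qquad f\in D(A_\beta),\qquad\gamma A_\beta f=U-u. \tag{5}$$
The operator $\gamma A_\beta+L^{-1}$ is self-adjoint, has compact resolvent, and is injective by positivity. It is therefore invertible, and these conditions are admissible.

The optimality system of Problem 1 is (5) with $L$ in place of $A_\beta$. Thus Neumann data can reproduce $z^*$ only if the normal derivative of $f^*$ vanishes on the interface. On the unit square cut along $x_1=1/2$, this already fails for $U=\sin2\pi x_1\sin\pi x_2$, since $f^*$ is a nonzero multiple of $U$.

For a real self-adjoint operator $A$, put
$$R(A)=(\sqrt\gamma A+i)^{-1},\qquad\text{and let } R=R(L).$$
The relation between graphs and resolvents is standard; see, e.g., [19]. We include a proof because we need the exact constant.

**LEMMA 1.** *Let $A,B$ be real self-adjoint operators in $L^2(\Omega)$, and let $P_A,P_B$ be the orthogonal projections of $\mathcal H$ onto their graphs. Then $\|P_A-P_B\|=\|R(A)-R(B)\|$.*

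**PROOF.** Identify $(u,f)$ isometrically with the complex function $\zeta=\sqrt\gamma f+iu$. Write $\zeta=(\sqrt\gamma A+i)\omega$. The graph of $A$ corresponds to real $\omega$. By the symmetry of $A$, its orthogonal complement corresponds to imaginary $\omega$. Hence
$$(2P_A-I)\zeta=(\sqrt\gamma A+i)\bar\omega=\bar\zeta+2iR(A)^*\bar\zeta .$$
It follows that $(P_A-P_B)\zeta=i(R(A)-R(B))^*\bar\zeta$. ∎

### 2.4. Lower Bounds for All Transmission Conditions

A *sign function* is a function $Z$ that equals $1$ or $-1$ on each subdomain. Multiplication by $Z$ preserves $F$, whatever the transmission conditions are, but it moves $G$. So $F$ is equally far from $G$ and from $ZG$, and it cannot be close to both.

The space $ZG$ is the graph of $ZLZ$. By Lemma 1,
$$s(Z):=\|P-ZPZ\|=\|R-ZRZ\|.$$
For $x\ge x_0\ge0$ we have $|(x+i)^{-1}-\tfrac12(x_0+i)^{-1}|\le\tfrac12|x_0+i|^{-1}$. Take $x_0=\sqrt\gamma\lambda_1$. Then $R$ and $ZRZ$ are both within $\frac12|x_0+i|^{-1}$ of the same multiple of $I$, so that
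$$s(Z)\le s_\gamma:=(1+\gamma\lambda_1^2)^{-1/2}<1. \tag{6}$$

**THEOREM 2.** *For all admissible transmission conditions and every sign function $Z$,*
$$\rho\ge\frac2{1+\sqrt{1-s(Z)^2}}. \tag{7}$$
*If $N=2$ and $Z$ is not constant, some admissible conditions give equality.*

**PROOF.** Put $s=s(Z)$ and $\theta=\arcsin d$, so that $\rho=2/(1+\cos2\theta)$. We may assume $\theta<\pi/4$, since otherwise $\rho\ge2$. From $ZQZ=Q$ we get $\|ZPZ-Q\|=d$.

A unit vector of $G$ is within angle $\theta$ of a unit vector of $F$, which is within angle $\theta$ of a unit vector of $ZG$. The same holds with $G$ and $ZG$ exchanged. By (2), $s\le\sin2\theta$, which gives (7).

For equality, we use the bisector of two subspaces, as in Davis [20]. Put $P'=ZPZ$ and $B=P+P'-I$. Direct multiplication shows that $B^2$ commutes with $P$, and that
$$B^2=I-(P-P')^2\ge1-s^2>0,\qquad PBP=B^2P .$$
Let $Q=\frac12(I+B|B|^{-1})$, and let $F$ be its range.

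The projection $Q$ commutes with $Z$, so $F=F_1\oplus F_2$ with $F_j$ supported in $\Omega_j$. Since $I+B=P+P'$ is invertible on $F$, we have $F\subset G+ZG$, and hence $F_j\subset S_j$. Thus $F$ arises from transmission conditions, namely the quotient maps $S_j\to S_j/F_j$.

The identities above give $PQP=\frac12(I+|B|)P$, and therefore
$$\|(I-Q)P\|^2\le\tfrac12\big(1-\sqrt{1-s^2}\big).$$
Replacing $P,P'$ by $I-P,I-P'$ changes $B$ to $-B$ and $Q$ to $I-Q$. This gives the same bound for $\|Q(I-P)\|^2$. By (2) and Theorem 1, the conditions are admissible and give equality in (7). ∎

We first estimate $s(Z)$ for a fixed partition and small $\gamma$.

**THEOREM 3.** *Fix a partition.*

(a) *For any admissible transmission conditions, which may depend on $\gamma$,*
$$\liminf_{\gamma\to0}\rho\ge4-2\sqrt2 .$$

(b) *If $N=2$, the Neumann condition satisfies $\liminf_{\gamma\to0}\rho\ge2$.*

**PROOF.** Since $\Omega$ is connected, $\Sigma_1$ is not empty. Near a point of $\Sigma_1$, write $\Omega_1=\{x_n>h(x')\}$ with $h$ Lipschitz. Place the origin at a point of this graph where $h$ is differentiable and $\nabla h$ has a Lebesgue point.

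Put $\ell=\gamma^{1/4}$ and dilate by $1/\ell$. This turns $\sqrt\gamma L$ and $\sqrt\gamma A_0$, unitarily, into the corresponding Laplacians on the dilated domains. We extend their resolvents by zero to contractions on $L^2(\mathbb R^n)$.

The functions $h_\ell(x')=h(\ell x')/\ell$ have a common Lipschitz constant. They converge locally uniformly to a linear function, and their gradients converge in $L^2_{\rm loc}$. In particular, the indicator of $D_\ell=\ell^{-1}\Omega_1$ converges almost everywhere to that of a half-space $\Pi$.

(a) Let $Z$ equal $1$ on $D_\ell$ and $-1$ elsewhere. As an operator, $Z$ converges strongly to $Z_0=2\chi_\Pi-1$.

If $\psi\in C_c^\infty(\mathbb R^n)$, then $R(-\Delta+i)\psi=\psi$ for small $\ell$. The functions $(-\Delta+i)\psi$ are dense in $L^2(\mathbb R^n)$. Hence $R$ converges strongly to the whole-space resolvent $R_0=(-\Delta+i)^{-1}$.

Split $L^2(\mathbb R^n)$ into functions that are even and odd about $\partial\Pi$. Then
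$$R_0=R^{\rm N}\oplus R^{\rm D},\qquad Z_0R_0Z_0=R^{\rm D}\oplus R^{\rm N},$$
where $R^{\rm N}$ and $R^{\rm D}$ are the Neumann and Dirichlet resolvents on $\Pi$.

Take the tangential Fourier transform, and put $k=(|\xi|^2+i)^{1/2}$ with $\operatorname{Re}k>0$. At frequency $\xi$, the operator $R^{\rm N}-R^{\rm D}$ has the rank one kernel $k^{-1}e^{-k(t+t')}$ on the half-line. Therefore
$$\|R^{\rm N}-R^{\rm D}\|=\sup_\xi\frac1{2|k|\operatorname{Re}k}=\frac1{\sqrt2}. \tag{8}$$
The norm is lower semicontinuous under strong convergence, so $\liminf s(Z)\ge1/\sqrt2$. Now (7) gives (a).

(b) Let $\psi\in C_c^\infty(\mathbb R^n)$ be even about $\partial\Pi$, and put $\phi=(-\Delta+i)\psi$. For small $\ell$, the function $e=\psi-R(A_0)(\chi_{D_\ell}\phi)$ on $D_\ell$ belongs to the form domain, and Green's formula gives
$$\int_{D_\ell}\big(|\nabla e|^2+i|e|^2\big)=\int_{\partial D_\ell}\frac{\partial\psi}{\partial n}\,\bar e .$$
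The normal derivative of $\psi$ vanishes on $\partial\Pi$. By the convergence of $h_\ell$ and $\nabla h_\ell$, we thus have $\|\partial\psi/\partial n\|_{L^2(\partial D_\ell)}\to0$. On the fixed support of $\psi$, the trace inequality holds uniformly in $\ell$. Hence $\|e\|_{H^1(D_\ell)}\to0$, and
$$R(A_0)(\chi_\Pi\phi)\to\chi_\Pi\psi .$$
The functions $\chi_\Pi\phi$ are dense in $L^2(\Pi)$. The same argument applies to $\Omega_2$ and the opposite half-space. So $R(A_0)$ converges strongly to $R^{\rm N}\oplus R^{\rm N}$. Lemma 1 and (8) give $\liminf d\ge1/\sqrt2$, and (3) gives (b). ∎

For fine partitions, the lower bound for all conditions is larger.

**THEOREM 4.** *Fix $\gamma$ and $\Omega$, and consider either*

(i) *any sequence of partitions with $\max_j|\Omega_j|\to0$; or*

(ii) *a sequence of two-subdomain partitions with $\chi_{\Omega_1}\rightharpoonup\frac12$ weakly in $L^2(\Omega)$.*

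*Then any admissible transmission conditions on these partitions satisfy*
$$\liminf\rho\ge\frac2{1+\sqrt{1-s_\gamma^2}}\ge\frac2{1+\sqrt\gamma\,\lambda_1}. \tag{9}$$

**PROOF.** Let $e_k$ be real orthonormal eigenfunctions of $L$. Then
$$s(Z)\ge\|Re_1\|-\|RZe_1\|=s_\gamma-\|RZe_1\| .$$
By (7), it suffices to find sign functions with $RZe_1\to0$.

In case (ii), take $Z=2\chi_{\Omega_1}-1$. Then $Ze_1\rightharpoonup0$, and $R$ is compact.

In case (i), choose the signs independently and uniformly, and put $\epsilon=\max_j\int_{\Omega_j}e_1^2$. Then $\epsilon\to0$, and
$$\mathbb E\,(Ze_1,e_k)^2=\sum_j\Big(\int_{\Omega_j}e_1e_k\Big)^2\le\epsilon .$$
For every $K$, it follows that $\mathbb E\|RZe_1\|^2\le K\epsilon+(1+\gamma\lambda_{K+1}^2)^{-1}$. The expectation therefore tends to zero, and suitable signs exist. ∎

Since $\gamma$ is arbitrary, no rule for choosing transmission conditions guarantees a constant below $2$.

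### 2.5. A Robin Condition

We now show that the constant $2$ can be guaranteed. Call $w_j\in H^1(\Omega_j)$ a *profile* if
$$-\sqrt\gamma\,\Delta w_j+w_j=0\ \text{ in }\Omega_j,\qquad w_j=1\ \text{ on }\Sigma_j,\qquad 0<\inf w_j\le w_j\le1,$$
and if its outer normal derivative lies in $L^2(\partial\Omega_j)$ and is nonnegative on $\Sigma_j$. We use the Robin coefficients
$$\beta_j=\frac{\partial w_j}{\partial n_j}\quad\text{on }\Sigma_j. \tag{10}$$
Replacing an interface operator by its action on a test function, here the constant $1$, is familiar from probing [21].

By the next lemma, one subdomain solve produces such a coefficient. In the proofs of this section, we dilate by $\gamma^{-1/4}$ and so assume $\gamma=1$. We write $w=\sum_jw_j$ and $\eta=1-w$, and we take gradients on each subdomain separately.

**LEMMA 2.** *The solution of $-\sqrt\gamma\Delta w_j+w_j=0$ with $w_j=1$ on all of $\partial\Omega_j$ is a profile.*

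**PROOF.** The maximum principle gives $e^{x_1-M}\le w_j\le1$, where $M=\sup_{\Omega_j}x_1$.

On a bounded Lipschitz domain, a function in $H^1_0$ with square integrable Laplacian has a square integrable normal derivative. This is a theorem of Nečas; see [22, Theorem 4.24]. It applies to $\eta$ on $\Omega_j$.

For the sign, test $-\Delta\eta=w_j$ with $\psi\min\{\eta/\epsilon,1\}$, where $\psi\ge0$ is smooth. Drop the nonnegative term containing $|\nabla\eta|^2$, and let $\epsilon\to0$. The result is
$$\int_{\partial\Omega_j}\frac{\partial w_j}{\partial n_j}\psi=\int_{\Omega_j}(\nabla w_j\cdot\nabla\psi+w_j\psi)\ge0 .\qquad∎$$

Put $X^0=\bigoplus_jH_0^1(\Omega_j)$, and define
$$c(u,v)=a(u,v)+i(u,v),\qquad \mathcal N=\{v\in X:c(v,\psi)=0\ \ \forall\,\psi\in X^0\}.$$
The geometry enters the upper bound only through the following inequalities.

**LEMMA 3.** *Let $\gamma=1$, and let $\beta_j$ be given by (10) for any profiles. Then*
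$$b(v)\le\|v\|^2+a(v),\qquad\forall\,v\in X, \tag{11}$$
$$b(v)\ge\|v\|^2-a(v),\qquad\forall\,v\in\mathcal N. \tag{12}$$

**PROOF.** For $\psi\in X$, Green's formula reads
$$\sum_j\int_{\Sigma_j}\beta_j\psi_j=\int(\nabla w\cdot\nabla\psi+w\psi). \tag{13}$$
For bounded $v\in X$, the choice $\psi=|v|^2/w$ gives Picone's identity
$$b(v)=\|v\|^2+a(v)-\|\nabla v-v\nabla w/w\|^2 .$$
This proves (11) for bounded $v$. Since $b\ge0$ and $w\le1$, it also gives $\|v\nabla w\|^2\le4(\|v\|^2+a(v))$. Both bounds extend to all $v\in X$ by truncation.

Multiplication by $\eta$ is therefore bounded on $X$. It maps $X$ into $X^0$, because $\eta v$ has zero trace on every $\partial\Omega_j$ when $v$ is bounded, and bounded functions are dense.

Next take $\psi=|v|^2$ and $\psi=\eta|v|^2$ in (13). For bounded $v$, and then by continuity for all $v\in X$, we obtain
$$b(v)=\int w|v|^2+2\operatorname{Re}\int\bar v\,\nabla v\cdot\nabla w, \tag{14}$$
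$$\|v\nabla w\|^2=\int w\eta|v|^2+2\operatorname{Re}\int\eta\bar v\,\nabla v\cdot\nabla w. \tag{15}$$

Now let $v\in\mathcal N$, and put $D=\int\eta|\nabla v|^2$ and $E=\int\eta|v|^2$. The equations $c(v,\eta v)=0$ and $\operatorname{Re}c(v,\eta^2v)=0$ give
$$\int\bar v\,\nabla v\cdot\nabla w=D+iE,\qquad 2\operatorname{Re}\int\eta\bar v\,\nabla v\cdot\nabla w=\int\eta^2|\nabla v|^2. \tag{16}$$
By (15) and the second identity, $\|v\nabla w\|^2\le E+D$. The first identity then yields
$$2E\le2\Big|\int\bar v\,\nabla v\cdot\nabla w\Big|\le a(v)+\|v\nabla w\|^2\le a(v)+E+D .$$
Thus $E\le a(v)+D$. Finally, by (14) and (16),
$$b(v)=\|v\|^2-E+2D\ge\|v\|^2-a(v).\qquad∎$$

**THEOREM 5.** *For every partition, every $\gamma>0$, and any profiles, the Robin conditions with coefficients (10) are admissible and satisfy $\rho\le2$.*

**PROOF.** By (11), the form $b$ is bounded on $X$. By Theorem 1 and Lemma 1, it suffices to show that
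$$\|R(A_\beta)\phi-R\phi\|^2\le\tfrac12\|\phi\|^2$$
for every complex $\phi\in L^2(\Omega)$.

Let $u_0\in X^0$ solve $c(u_0,\psi)=(\phi,\psi)$ for all $\psi\in X^0$. Put
$$p=R(A_\beta)\phi-u_0,\qquad v=R\phi-u_0,\qquad\Phi(\psi)=(\phi,\psi)-c(u_0,\psi).$$
The functional $\Phi$ vanishes on $X^0$. Since $X^0\subset H_0^1(\Omega)$, we have $p,v\in\mathcal N$, $v\in H_0^1(\Omega)$, and
$$c(p,\psi)+b(p,\psi)=\Phi(\psi)\quad\forall\,\psi\in X,\qquad c(v,v)=\Phi(v). \tag{17}$$
We will prove that
$$\|p-v\|^2\le a(p)+b(p)\le\tfrac12\|\phi\|^2. \tag{18}$$

For the first inequality, let $m=a+b-(\cdot,\cdot)$. Lemma 3 says that $0\le m\le2a$ on $\mathcal N$. Taking $\psi=v$ in (17) gives
$$m(p,v)+(1+i)(p,v)=a(v)+i\|v\|^2 .$$
Multiply by $1-i$ and take real parts:
$$\operatorname{Re}\big[(1-i)m(p,v)\big]+2\operatorname{Re}(p,v)=a(v)+\|v\|^2 .$$
With the Cauchy–Schwarz inequality for $m$ on $\mathcal N$, it follows that
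$$\begin{aligned}\|p-v\|^2&=\|p\|^2+\operatorname{Re}\big[(1-i)m(p,v)\big]-a(v)\\&\le\|p\|^2+2\sqrt{m(p)\,a(v)}-a(v)\\&\le\|p\|^2+m(p)=a(p)+b(p).\end{aligned}$$

For the second inequality, the Lax–Milgram theorem provides $p'\in p+X^0$ such that $c(\psi,p')=0$ for all $\psi\in X^0$. Then
$$c(p,p)=c(p,p')=c(p',p'),$$
and the imaginary parts give $\|p'\|=\|p\|$. Also $\Phi(p)=\Phi(p')=(\phi,p')$. Taking $\psi=p$ in (17), we find
$$2\big(a(p)+b(p)\big)\|p\|^2\le\big(a(p)+b(p)\big)^2+\|p\|^4=|\Phi(p)|^2\le\|\phi\|^2\|p\|^2 .$$
This completes the proof of (18). ∎

## 3. OPTIMIZATION OF WEIGHTED SUMS

The method of [1] escapes the bounds of Section 2 because its mismatch functional also acts on the distributed controls. We now determine how strongly it must act on them to achieve a given accuracy.

### 3.1. The Model Problem

Fix admissible transmission conditions. Let $W\subset\bigoplus_jS_j$ be a linear space that contains $G$ and $F^0$, and let $q$ be a nonnegative quadratic form on $W$.

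**PROBLEM 4.** Minimize $\mathcal E(z)=\mathcal J(z)+\frac12q(z)$ over $W$.

We call $q$ a *mismatch functional* if it vanishes on $G$. For any $q$, we define the *stiffness*
$$\kappa=\sup_{0\ne x\in F^0}\frac{q(x)}{\|x\|_\gamma^2},$$
which we assume to be finite. For fixed interface data, $1+\kappa$ is the largest factor by which the Hessian of $\mathcal E$ exceeds that of $\mathcal J$.

The functional (7) of [1] has this form, provided that the fluxes of the elements of $G$ are allowed as data. For convex $\Omega$, the space $L^2(\Sigma_1)$ used there contains them. In that functional, $q$ is $\sigma^{-1}\int_{\Sigma_1}(u_1-u_2)^2$ plus a multiple of $\delta\int_{\Sigma_1}g^2$. It is a mismatch functional when $\delta=0$. Its stiffness is proportional to $1/\sigma$ and does not depend on $\delta$.

### 3.2. A Lower Bound for the Error

Note that $d>0$, since $ZF=F$ but $ZG\ne G$ for $Z=2\chi_{\Omega_1}-1$.

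**THEOREM 6.** (a) *Every mismatch functional of stiffness $\kappa$ satisfies*
$$\sup_{U\ne0}\frac{\mathcal J(z^*)-\inf_W\mathcal E}{\mathcal J(z^*)}\ge\frac{d^2}{d^2+\kappa},\qquad d^2=1-\frac1\rho. \tag{19}$$
*For each $\kappa\ge0$, some mismatch functional gives equality. If a minimizer $\hat z$ exists for a target $U\neq0$, then $\|\hat z-z^*\|_\gamma/\|r\|_\gamma$ is at least the quotient on the left of (19).*

(b) *For any nonnegative $q$ of stiffness $\kappa$, any $U\ne0$, and any minimizer $\hat z$,*
$$\|\hat z-z^*\|_\gamma\ge\frac{\|Qr\|_\gamma^2}{(1+\kappa)\|U\|}.$$

**PROOF.** (a) A nonnegative form that vanishes on $G$ is unchanged by adding elements of $G$ to its argument. For $x\in F^0$, we therefore have
$$\begin{aligned}2\mathcal E\big(z^*+(I-P)x\big)&=\|r\|_\gamma^2-2(r,x)_\gamma+\|(I-P)x\|_\gamma^2+q(x)\\&\le\|r\|_\gamma^2-2(r,x)_\gamma+(d^2+\kappa)\|x\|_\gamma^2 .\end{aligned}$$
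The infimum of the last expression is $\|r\|_\gamma^2-\|Qr\|_\gamma^2/(d^2+\kappa)$. Now (4) gives (19).

The form $q(z)=\kappa d^{-2}\|(I-P)z\|_\gamma^2$ has stiffness $\kappa$. With $x=(I-P)z$, it satisfies
$$2\mathcal E(z)\ge\|x-r\|_\gamma^2+\kappa d^{-2}\|x\|_\gamma^2\ge\frac{\kappa}{d^2+\kappa}\|r\|_\gamma^2 ,$$
so it gives equality in (19).

If $\hat z=z^*+e$ is a minimizer, the quadratic $t\mapsto\mathcal E(z^*+te)$ is stationary at $t=1$. Hence
$$2\big(\mathcal J(z^*)-\mathcal E(\hat z)\big)=(r,e)_\gamma\le\|r\|_\gamma\|e\|_\gamma ,$$
which is the last claim.

(b) With $e=\hat z-z^*$, the optimality condition is
$$(r,x)_\gamma=(e,x)_\gamma+q(\hat z,x),\qquad\forall\,x\in W. \tag{20}$$
Taking $x\in F^0$ and using the Cauchy–Schwarz inequality gives
$$\|Qr\|_\gamma^2\le(1+\kappa)\big(\|e\|_\gamma^2+q(\hat z)\big).$$
Taking $x=\hat z$ in (20) and using $r\perp z^*$ gives
$$\|e\|_\gamma^2+q(\hat z)=(e,r-z^*)_\gamma\le\|e\|_\gamma\|U\| ,$$
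because $\|r-z^*\|_\gamma=\|r+z^*\|_\gamma=\|U\|$. The two inequalities prove (b). ∎

**REMARK.** The proof of Theorem 3(a) gives $\liminf_{\gamma\to0}d^2\ge1/(4+2\sqrt2)>1/7$, uniformly over admissible conditions. So, once $\gamma$ is below a threshold that depends only on the partition, the worst relative error in (19) is at least $1/(1+7\kappa)$. This holds for every mismatch functional and every admissible transmission condition.

Part (b) shows that a regularization term, such as the $\delta$ term of [1], cannot improve the order $1/\kappa$ for any target with $Qr\ne0$.

## 4. EXAMPLES

In this section, $\Omega$ is the unit square.

### 4.1. The Bisected Square

Cut $\Omega$ along $x_1=1/2$, as in the experiments of [1], and let $\Omega_1$ be the left half. The function $\exp(-\gamma^{-1/4}|x_1-\frac12|)$ is a profile on both halves. Theorem 5 therefore applies to the constant coefficient $\beta=\gamma^{-1/4}$. The next result shows that both constants in Theorem 3 are attained.

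**THEOREM 7.** *On the bisected square, as $\gamma\to0$, the Neumann condition has $\rho\to2$, and the Robin condition with $\beta=\gamma^{-1/4}$ has $\rho\to4-2\sqrt2$.*

**PROOF.** By Theorem 3, only upper bounds are needed. Put $t=\gamma^{-1/2}$, so that $R(A)=t(A+it)^{-1}$. Expand in the functions $\sin m\pi x_2$, and split into even and odd parts about $x_1=1/2$.

On each part, $A_\beta$ becomes $-\partial_1^2+m^2\pi^2$ on $(0,\frac12)$, with $v(0)=0$ and $v'(\frac12)+\beta v(\frac12)=0$. The operator $L$ has instead the condition $v'(\frac12)=0$ on the even part and $v(\frac12)=0$ on the odd part. Define
$$k=(m^2\pi^2+it)^{1/2},\qquad\varphi_m(x_1)=\frac{\sinh kx_1}{\sinh(k/2)},\qquad\Lambda_m=k\coth\frac k2,$$
with $\operatorname{Re}k>0$.

By Green's formula, the inverses of $-\partial_1^2+k^2$ with the Robin and the Dirichlet condition at $\frac12$ differ by the rank one kernel $\varphi_m(x_1)\varphi_m(x_1')/(\Lambda_m+\beta)$. Use this for $\beta$ and for $0$. Lemma 1 gives
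$$d=\sup_{m\ge1}\frac{t\,\|\varphi_m\|^2_{L^2(0,1/2)}}{|\Lambda_m+\beta|}\max\Big\{1,\frac\beta{|\Lambda_m|}\Big\}.$$

We have $|k|^2\ge t$ and $(\operatorname{Re}k)^2\ge t/2$. Hence, uniformly in $m$ as $t\to\infty$,
$$\Lambda_m=k(1+o(1)),\qquad\|\varphi_m\|_{L^2(0,1/2)}^2\le\frac{1+o(1)}{2\operatorname{Re}k}.$$
For $\beta=0$, this gives $d^2\le\frac12+o(1)$.

For $\beta=\sqrt t$, we have $\beta\le|k|$ and $|k+\beta|^2\ge(2+\sqrt2)t$. So $d^2\le(4+2\sqrt2)^{-1}+o(1)$. Now apply (3). ∎

A single target, independent of $\gamma$, realizes both limits. Let $U=\sinh\pi x_1\sin\pi x_2$ on $\Omega_1$. For a complex constant $C$, define $u$ and $f$ on $\Omega_1$ by
$$u-U+i\sqrt\gamma f=C\varphi_1(x_1)\sin\pi x_2,$$
and extend $U$, $u$ and $f$ as odd functions about the interface. Then $-\Delta u=f$ and $-\gamma\Delta f=U-u$ in each subdomain.

We have $(u,f)\in G$ when $\operatorname{Re}C=-\sinh(\pi/2)$. If also $\operatorname{Im}C=0$, the pair is optimal. If instead $\operatorname{Im}[C(\Lambda_1+\beta)]=0$, it solves (5). The cost is proportional to $|C|^2$, so
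$$\frac{\mathcal J(z)}{\mathcal J(z^*)}=1+\Big(\frac{\operatorname{Im}\Lambda_1}{\operatorname{Re}\Lambda_1+\beta}\Big)^2 .$$
For the value $\gamma=10^{-7}$ used in [1], this ratio is approximately $1.994$ for the Neumann condition and $1.171$ for $\beta=\gamma^{-1/4}$.

### 4.2. Other Partitions into Two Subdomains

*Interlocking combs.* For an integer $\nu\ge3$, let $h_\nu$ take the values $1/\nu$ and $1-1/\nu$ alternately on consecutive intervals of length $1/\nu$. Let $\Omega_1$ and $\Omega_2$ be the polygons below and above its graph. Then $\chi_{\Omega_1}\rightharpoonup\frac12$ as $\nu\to\infty$. By Theorem 4, all admissible conditions satisfy
$$\liminf_{\nu\to\infty}\rho\ge\frac2{1+2\pi^2\sqrt\gamma},$$
which exceeds $1.987$ for $\gamma=10^{-7}$. Letting $\gamma\to0$, we see that the constant in Theorem 5 is the best possible even for two planar subdomains.

*A thin neck.* Fix $\gamma$. For small $\epsilon>0$, let $\Omega_1$ be the polygon formed by the square $(\frac12,\frac12+\epsilon)^2$ and the strip $(0,\frac12]\times(\frac12,\frac12+\epsilon^3)$. Let $\Omega_2=\Omega\setminus\overline\Omega_1$.

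The test function $\min\{2x_1,1\}$ on $\Omega_1$ shows that $A_0$ has an eigenvalue $\mu\le2\epsilon$, with a normalized eigenfunction $e$ supported in $\Omega_1$. As $\epsilon\to0$, we have $|\Omega_1|\to0$. So $e\rightharpoonup0$, and $Re\to0$ by compactness. On the other hand,
$$\|R(A_0)e\|=(1+\gamma\mu^2)^{-1/2}\to1 .$$
By Lemma 1 and (3), the Neumann condition has $d\to1$ and $\rho\to\infty$. On the same partitions, the Robin condition (10) keeps $\rho\le2$.
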